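# A Levenberg-Marquardt approach with optimal cost exponent for smooth nonlinear least-squares problems with dynamic accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

We study nonlinear least-squares problems whose function and gradient can be evaluated with any prescribed error $\delta\in(0,1]$ at cost $\delta^{-\gamma}$, $\gamma>0$. The errors are otherwise arbitrary. Bellavia, Gratton and Riccietti gave a globally convergent Levenberg-Marquardt method that reaches gradient norm $\epsilon$ in $O(\epsilon^{-2})$ iterations, using errors of order $\epsilon^2$. We assume bounded approximate Jacobians and Lipschitz derivatives of the objective of orders $1,\dots,p$, with known constants. We give a globally convergent Levenberg-Marquardt method whose total cost is $O(\epsilon^{-1-1/p-\gamma})$ when $\gamma>1-1/p$. For $p\ge3$ and $\frac12(1-1/p)<\gamma<1-1/p$, an accelerated variant has cost $O(\epsilon^{-4/3-2p\gamma/(3p-3)})$. Both methods use only approximate first derivatives. Both bounds are independent of the dimension, and in high dimension they are optimal up to constants, even among randomized algorithms. With a known lower bound for exact evaluations, this determines the dimension-free cost exponent of deterministic algorithms for all $p\ge3$ and $\gamma>0$.

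**Keywords:** Levenberg-Marquardt method, dynamic accuracy, nonlinear least-squares, worst-case complexity.

## 1 Introduction

The subject of this paper is the problem

$$\min_{x\in\mathbb R^n} f(x)=\frac12\|F(x)\|^2,\tag{1.1}$$

with $F:\mathbb R^n\to\mathbb R^N$ continuously differentiable. We write $J$ for the Jacobian of $F$, $g$ for the gradient of $f$, and $H$ for the Hessian of $f$ when it exists. A point is $\epsilon$-stationary if $\|g(x)\|\le\epsilon$.

In data assimilation and parameter identification, $F$ is often the output of a discretization or an inner iteration, so accuracy has a price. We model this as follows. An evaluation at $x$ with accuracy level $\delta\in(0,1]$ returns $F_\delta(x)$ and $J_\delta(x)$ such that $f_\delta=\frac12\|F_\delta\|^2$ and $g_\delta=J_\delta^TF_\delta$ satisfy

$$|f_\delta(x)-f(x)|\le\delta,\qquad \|g_\delta(x)-g(x)\|\le\delta .\tag{1.2}$$

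It costs $\delta^{-\gamma}$, where $\gamma>0$. The errors need not be smooth or unbiased. The cost of an algorithm is the sum of the costs of its evaluations.

Our starting point is the method of Bellavia, Gratton and Riccietti [4], which builds on [11, Section 10.6]. Their main theorem gives $\|g(x_k)\|\to0$ when $g$ is Lipschitz, the approximate Jacobians are bounded, and the largest regularization parameter exceeds a threshold that depends on the problem constants. They also bound the number of iterations by $O(\epsilon^{-2})$. Their accuracy test forces $\delta=O(\|g_\delta\|^2)$, so in our cost model their analysis gives nothing better than $O(\epsilon^{-2-2\gamma})$. Later work treats random models [6], variable precision [13] and inexact derivatives of higher order [5]. Its complexity bounds count iterations or evaluations.

Additional smoothness reduces the number of exact first-order evaluations. The count is $O(\epsilon^{-7/4})$ for a Lipschitz Hessian [16] and $\tilde O(\epsilon^{-5/3})$ for a Lipschitz third derivative [7]. Zhou [21] showed that in high dimension no further smoothness brings deterministic methods below $\epsilon^{-5/3}$. A deterministic method that computes every gradient with error $O(\epsilon)$ therefore pays $\Omega(\epsilon^{-5/3-\gamma})$. With Lipschitz derivatives up to order $p$, the count $\epsilon^{-1-1/p}$ is obtained in [5] from derivatives of order $p$, and in [23] from exact gradients with a factor polynomial in $n$.

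The total cost of accuracy is analysed in [20] for linearly convergent iterations. It is analysed for convex problems in [18], where randomization lowers the exponent and the nonconvex case is left open. The closest nonconvex result is the bound $\tilde O(\epsilon^{-3-1/p})$ of He [15], which has our exponent for $\gamma=2$. That bound relies on averaging unbiased errors, which (1.2) does not allow.

Our approach rests on one observation. When $f$ is smooth, the change of the gradient along a short step can be computed from evaluations much coarser than the accuracy wanted in the result. Accurate gradients can then be assembled from a few expensive evaluations and many cheap ones.

Assume bounded approximate Jacobians and Lipschitz derivatives of $f$ of orders $1,\dots,p$, with known constants. We keep the global convergence and the iteration bound of [4]. For $p\ge3$ we prove that the best dimension-free cost exponent of deterministic algorithms is

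$$E(p,\gamma)=\max\Big\{\frac53,\ \ \frac43+\frac{2p\gamma}{3(p-1)},\ \ 1+\frac1p+\gamma\Big\}.\tag{1.3}$$

This is always smaller than $5/3+\gamma$. There are three ranges of $\gamma$.

- For $\gamma>1-1/p$, the optimal cost is $\Theta(\epsilon^{-1-1/p-\gamma})$. This part holds for every $p\ge1$.
- For $\frac12(1-1/p)<\gamma<1-1/p$, the optimal cost is $\Theta(\epsilon^{-E})$, with $E$ the middle term of (1.3). When $p\ge4$, this term exceeds both of the others.
- For $\gamma\le\frac12(1-1/p)$, the exponent is $5/3$, and the lower bound is that of [21]. Here, and at $\gamma=1-1/p$, our upper bound has an extra factor $\epsilon^{-\zeta}$, with $\zeta>0$ arbitrary.

In the first two ranges the lower bounds also hold for randomized algorithms. The case $p=2$, $\gamma\le1/2$ is not treated.

Section 2 describes the method, and Section 3 proves its global convergence. Section 4 develops the variant for small $\gamma$. Section 5 contains the upper and lower cost bounds.

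## 2 The method

We work under two assumptions. All norms are Euclidean or induced by the Euclidean norm.

**Assumption 1.** *A constant $\kappa_J$ is known such that $\|J_\delta(x)\|\le\kappa_J$ for all $x$ and $\delta$.*

**Assumption 2.** *For a known integer $p\ge1$, $f$ is $p$ times differentiable, and $D^jf$ is Lipschitz continuous with constant $1$ for $j=1,\dots,p$.*

The unit constants are a normalization. If the Lipschitz constants are at most $L$ and the gradient error is at most $\bar K\delta$, divide $F$ by $\max\{1,L,\bar K\}^{1/2}$. For $p=1$, Assumption 2 is the smoothness hypothesis of [4, Theorem 1].

We put $\Delta=f(x_0)$. The constants in $O(\cdot)$ depend only on $p$, $\gamma$ and $\kappa_J$, unless stated otherwise. For $p\ge2$ we set

$$\omega=\frac{p\gamma}{p-1},$$

so that $\gamma>1-1/p$ means $\omega>1$.

The first lemma is the classical balance between truncation error and noise in numerical differentiation. Extrapolation along a line plays a similar role in [15].

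**Lemma 1.** *Let Assumption 2 hold with $p\ge2$. There is $c_p\in(0,1]$ with the following property. Given $x$, a unit vector $v$ and $\eta\in(0,1]$, one can compute at cost $O(\eta^{-\omega})$ a polynomial $Q:\mathbb R\to\mathbb R^n$ such that*

$$\|Q(t)-(g(x+tv)-g(x))\|\le\eta t\qquad\text{for }0\le t\le c_p\eta^{1/(p-1)}.\tag{2.4}$$

*Proof.* Let $h=c_p\eta^{1/(p-1)}$. Evaluate $g(x+tv)$ with accuracy level $h^p$ at $p$ equally spaced nodes in $[0,h]$. This costs $ph^{-p\gamma}=O(\eta^{-\omega})$.

Let $\tilde P$ be the polynomial of degree at most $p-1$ interpolating these values. Let $P$ be the Taylor polynomial of $t\mapsto g(x+tv)$ of degree $p-1$ at $0$. Since $\|P(t)-g(x+tv)\|\le t^p$, we have $\|\tilde P-P\|\le2h^p$ at the nodes. The Lagrange formula gives $\|\tilde P'-P'\|\le C_ph^{p-1}$ on $[0,h]$, with $C_p$ depending only on $p$.

Hence $Q(t)=\tilde P(t)-\tilde P(0)$ has error at most $(C_p+1)h^{p-1}t$. Take $c_p=(C_p+1)^{-1/(p-1)}$. □

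We can thus estimate $g(x+d)-g(x)$ with error $\eta\|d\|$ whenever $\|d\|\le c_p\eta^{1/(p-1)}$. Letting $t\to0$ in (2.4), we can also estimate $H(x)d$ with error $\eta\|d\|$ for every $d$, by $\|d\|Q'(0)$. We call these estimates an *increment* and a *product with precision $\eta$*.

The next lemma links increments into gradient estimates along a path. The linking pattern is that of binary counters [12] and nested variance reduction [22].

**Lemma 2.** *Let Assumption 2 hold and let $0<\tau\le r\le1$. Suppose that points $y_0,y_1,\dots$ with $\|y_{i+1}-y_i\|\le r$ are presented one at a time. There is a procedure, called the tracker, that answers each $y_i$ with a vector $\tilde g_i$ such that $\|\tilde g_i-g(y_i)\|\le\tau$. The cost of $\tilde g_0,\dots,\tilde g_m$ is*

$$\begin{cases}O\big(\tau^{-\gamma}(1+mr\tau^{-1/p})\big)&\text{if }\gamma>1-1/p,\\[2pt] O\big(\tau^{-\gamma}+m(r/\tau)^{\omega}\big)&\text{if }\gamma<1-1/p.\end{cases}\tag{2.5}$$

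*Proof.* For $p\ge2$ let $R=c_p(\tau/8)^{1/p}$, and note that $(R/\tau)^\omega=\Theta(\tau^{-\gamma})$. If $p=1$ or $r>R$, evaluate every gradient with accuracy level $\tau$. The cost $(m+1)\tau^{-\gamma}$ then satisfies (2.5).

Otherwise let $\ell=\lfloor\log_2(R/r)\rfloor$, and for $0\le j<\ell$ put

$$\pi_j=\frac18\Big(\frac1{(j+1)^2}+\frac1{(\ell-j)^2}\Big),\qquad \eta_j=\frac{\pi_j\tau}{2^jr}\le1 .$$

If $2^\ell$ divides $i$, evaluate $g(y_i)$ with accuracy level $\tau/2$. If not, let $2^j$ be the largest power of two dividing $i$. Obtain $\tilde g_i$ by adding to $\tilde g_{i-2^j}$ the increment from $y_{i-2^j}$ to $y_i$ with precision $\eta_j$. Lemma 1 applies, because the two points are at most $2^jr$ apart and

$$(2^jr)^p\le2^{-p(\ell-j)}R^p\le c_p^{p-1}\pi_j\tau .$$

This increment has error at most $\pi_j\tau$. When the recursion for $\tilde g_i$ is unfolded, each $j$ occurs at most once. The total error is therefore at most $\tau/2+\tau\sum_j\pi_j\le\tau$.

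Level $j$ is used at most $m2^{-j}$ times, so the cost is of order

$$\tau^{-\gamma}+m\Big(\frac r\tau\Big)^{\omega}\Big[2^{\ell(\omega-1)}+\sum_{j<\ell}2^{j(\omega-1)}\pi_j^{-\omega}\Big].$$

If $\omega<1$, the bracket is $O(1)$, because $\pi_j\ge(j+1)^{-2}/8$. If $\omega>1$, it is $O(2^{\ell(\omega-1)})$, because $\pi_j\ge(\ell-j)^{-2}/8$. Since $2^\ell=\Theta(R/r)$, (2.5) follows. □

Our Levenberg-Marquardt method takes its gradients from the tracker and builds its matrix from the coarsest Jacobian. As in [6], the regularization parameter is proportional to the gradient norm. The method uses neither function values nor $\gamma$.

**Algorithm 2.1: Levenberg-Marquardt method with tracked gradients**

Given $x_0$, set $\sigma=2(1+\kappa_J^2)$ and $\epsilon_0=1$. Start the tracker with $r=\epsilon_0$ and $\tau=\epsilon_0/20$.

For $k=0,1,2,\dots$

1. Obtain the estimate $\tilde g_k$ of $g(x_k)$ from the tracker.
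2. If $\|\tilde g_k\|\le\epsilon_k/2$, set $x_{k+1}=x_k$ and $\epsilon_{k+1}=\epsilon_k/2$. Restart the tracker with $r=\epsilon_{k+1}$ and $\tau=\epsilon_{k+1}/20$.
3. Otherwise set $\lambda_k=\sigma\|\tilde g_k\|/\epsilon_k$ and $B_k=J_\delta(x_k)^TJ_\delta(x_k)+\lambda_kI$, with $\delta=1$. Find $s_k$ such that
$$\|B_ks_k+\tilde g_k\|\le\|\tilde g_k\|/10.\tag{2.6}$$
Set $x_{k+1}=x_k+s_k$ and $\epsilon_{k+1}=\epsilon_k$.

The iterations that share one value of $\epsilon_k$ form a *stage*.

## 3 Global convergence

We first check that the steps are short enough for the tracker and that they decrease the exact objective.

**Lemma 3.** *Let Assumptions 1 and 2 hold. Whenever step 3 of Algorithm 2.1 is executed, $\|s_k\|\le\epsilon_k$ and*

$$f(x_k)-f(x_{k+1})\ge\max\Big\{\frac{\|g(x_k)\|\,\|s_k\|}{11},\ \frac{\epsilon_k^2}{45\sigma}\Big\}.\tag{3.7}$$

*Proof.* Since $\lambda_k\ge1+\kappa_J^2$, we have $I\preceq\lambda_kI\preceq B_k\preceq2\lambda_kI$. By (2.6), $0.9\|\tilde g_k\|\le\|B_ks_k\|\le1.1\|\tilde g_k\|$. Hence

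$$0.45\,\epsilon_k/\sigma\le\|s_k\|\le1.1\,\epsilon_k/\sigma\le\epsilon_k .$$

Lemma 2 therefore applies and gives $\|\tilde g_k-g(x_k)\|\le\epsilon_k/20\le\|\tilde g_k\|/10$. In particular, $\|g(x_k)+B_ks_k\|\le\|\tilde g_k\|/5$.

The number $s_k^TB_ks_k$ is at least $\lambda_k\|s_k\|^2$ and at least $\|B_ks_k\|^2/(2\lambda_k)$. It is thus at least $\|s_k\|\|B_ks_k\|/\sqrt2$, and

$$f(x_{k+1})-f(x_k)\le g(x_k)^Ts_k+\tfrac12\|s_k\|^2\le-\tfrac12s_k^TB_ks_k+\tfrac15\|\tilde g_k\|\|s_k\|\le-\tfrac1{10}\|\tilde g_k\|\|s_k\| .$$

Now (3.7) follows from $\|\tilde g_k\|\ge\|g(x_k)\|/1.1$, from $\|\tilde g_k\|>\epsilon_k/2$ and from the lower bound on $\|s_k\|$. □

**Theorem 1.** *Let Assumptions 1 and 2 hold. The sequences generated by Algorithm 2.1 satisfy*

$$\lim_{k\to\infty}\|\tilde g_k-g(x_k)\|=0,\qquad\lim_{k\to\infty}\|g(x_k)\|=0 .$$

*For each $\epsilon\in(0,1]$, an $\epsilon$-stationary iterate is identified within $O((1+\Delta)\epsilon^{-2})$ iterations.*

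*Proof.* By (3.7) and $f\ge0$, the stage with tolerance $2^{-j}$ takes at most $45\sigma\Delta4^j$ steps. By the test in step 2, it ends at a $2^{-j}$-stationary point. This gives the iteration bound. It also gives $\epsilon_k\to0$, and hence the first limit.

Suppose that $G=\|g(x_k)\|>2\epsilon_k$. Before the stage ends there is a first index $m>k$ with $\|g(x_m)\|\le G/2$. Since $g$ is 1-Lipschitz, $\sum_{i=k}^{m-1}\|s_i\|\ge G/2$. Then (3.7) gives $f(x_k)-f(x_m)\ge G^2/44$.

The sequence $f(x_k)$ is nonincreasing and has a limit $f_\infty$. We conclude that

$$\|g(x_k)\|\le\max\Big\{2\epsilon_k,\sqrt{44\,(f(x_k)-f_\infty)}\Big\}\to0 .\qquad\square$$

## 4 An accelerated variant

When $\omega<1$, the many cheap iterations dominate the cost bound of Algorithm 2.1. To take longer steps, we replace the Gauss-Newton matrix by the Hessian, accessed only through the products of Lemma 1. Throughout this section, Assumption 2 holds with $p\ge3$, and $1/2<\omega<1$.

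### 4.1 The linear systems

Fix $x$ and write $H=H(x)$, so that $\|H\|\le1$. Call $v\ne0$ *$\eta$-negative* if $v^THv\le-\eta\|v\|^2/4$. Such a vector is also negative for every smaller $\eta$. As in [7, 19], a solver that finds a negative vector, directly or in a subroutine, returns it immediately.

The next solver combines iterative refinement (see [10]) with the accelerated proximal point method [14]. The two are nested in the manner of multilevel preconditioners [3].

**Lemma 4.** *For every $\eta>0$ there is a routine $\mathcal S(\eta)$ of cost $O(\eta^{-\omega})$ which, given $b$, returns either an $\eta$-negative vector or a vector $s$ with $\|(H+\eta I)s-b\|\le\|b\|/4$.*

*Proof.* **Refinement.** Suppose that $\mathcal S(\eta)$ is available. Let $\kappa'\in(0,1)$, an integer $m$ and a starting vector $s=s^0$ be given. Repeat the following at most $m$ times. Estimate the residual $e=b-(H+\eta I)s$ by $\tilde e$, using a product with precision $\kappa'\eta/5$. Stop if $\|\tilde e\|\le\frac45\kappa'\eta\|s\|$. Otherwise apply $\mathcal S(\eta)$ to $\tilde e$ and add the result to $s$.

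In a round that does not stop, $\|\tilde e-e\|\le\|\tilde e\|/4$. The new residual then has norm at most $\|\tilde e\|/2\le\frac23\|e\|$. Unless a negative vector is found, the final $s$ therefore satisfies

$$\|(H+\eta I)s-b\|\le\max\big\{\kappa'\eta\|s\|,\ (2/3)^m\|(H+\eta I)s^0-b\|\big\}.\tag{4.8}$$

**Recursion.** For $\eta\ge4$ or $b=0$, return $b/\eta$ at no cost. Otherwise we build $\mathcal S(\eta)$ from $\mathcal S((1+\rho)\eta)$, where $\rho$ is a large constant fixed below. Until then, the constants in $O(\cdot)$ are absolute.

Scale $b$ to unit length and put $A=I+H/\eta$. It suffices to find $s$ with $\|As-b\|\le1/4$ and to return $s/\eta$. Set

$$\theta=(2\rho+1)^{-1/2},\qquad\alpha=\frac{1-\theta}{1+\theta},\qquad K=\lceil10\,\theta^{-1}\ln\rho\rceil+2 .$$

Starting from $s_{-1}=s_0=0$, compute $s_1,\dots,s_K$ from

$$y_k=s_k+\alpha(s_k-s_{k-1}),\qquad(A+\rho I)s_{k+1}=b+\rho y_k+e_k,\tag{4.9}$$

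where $e_k$ is the residual of the solve. Each system is solved by refining $\mathcal S((1+\rho)\eta)$ from zero, with $\kappa'=\rho^{-10}$ and the least $m$ such that $(2/3)^m\le\kappa'$. Stop early if an iterate has norm greater than $\rho^2$.

Let $M$ be the larger of $\rho^2$ and the norm of the last iterate. All $y_k$ have norm at most $3\rho^2$. For large $\rho$, (4.8) and (4.9) give

$$\|e_k\|\le4\rho^{-9}M,\qquad\|(A-I)s_{k+1}\|\le5\rho M .$$

Let $P$ be the spectral projector of $A$ for $[1/2,\infty)$. Let $s^*$ solve $As^*=Pb$ in the range of $P$, so that $\|s^*\|\le2$. Along an eigenvector with eigenvalue $a\ge1/2$, the error $z_k=Ps_k-s^*$ obeys

$$z_{k+1}=t\big((1+\alpha)z_k-\alpha z_{k-1}\big)+\frac{e_k}{a+\rho},\qquad t=\frac{\rho}{a+\rho}\le1-\theta^2=\frac{4\alpha}{(1+\alpha)^2}.$$

The characteristic roots are conjugate or equal, with modulus $\sqrt{t\alpha}\le1-\theta$. The response to a unit impulse after $j$ steps is therefore at most $(j+1)(1-\theta)^j$ in absolute value. These bounds sum to $\theta^{-2}\le3\rho$. Since $z_{-1}=z_0=-s^*$,

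$$\|Ps_k-s^*\|\le2(2k+1)(1-\theta)^k+12\rho^{-9}M .\tag{4.10}$$

If the iteration stops early, let $v$ be the last iterate. Then $\|v\|=M>\rho^2$, and (4.10) gives $\|Pv\|=O(\rho^{-3/2})\|v\|$. Hence $\|Pv\|\,\|(A-I)v\|=O(\rho^{-1/2})\|v\|^2$.

If it does not stop early, then $M=\rho^2$. Let $v$ be the longer of $s_K-s_{K-1}$ and $s_{K-1}-s_{K-2}$. By (4.9), $\|As_K-b\|\le2\rho\|v\|+4\rho^{-7}$. If $\|v\|\le1/(10\rho)$, this is at most $1/4$ and we accept $s_K$. Otherwise (4.10) gives $\|Pv\|=O(\rho^{-7})$, while $\|(A-I)v\|\le10\rho^3$. The product of these two norms is $O(\rho^{-2})\|v\|^2$.

Whenever no solution has been accepted, we thus have, for large $\rho$,

$$\frac{v^THv}{\eta}=v^T(A-I)v\le\|Pv\|\,\|(A-I)v\|-\frac12\big(\|v\|^2-\|Pv\|^2\big)\le-\frac14\|v\|^2,$$

and we return $v$.

**Cost.** The routine makes at most $Km=O(\sqrt\rho\ln^2\rho)$ calls to $\mathcal S((1+\rho)\eta)$, and at most as many products. Since $\omega>1/2$, we can fix $\rho$ so large that $Km\le\frac12(1+\rho)^\omega$. The cost $W(\eta)$ then satisfies

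$$W(\eta)\le\tfrac12(1+\rho)^\omega\,W((1+\rho)\eta)+C\eta^{-\omega},$$

with $C$ depending on $p$ and $\gamma$. As $W=0$ on $[4,\infty)$, induction gives $W(\eta)\le2C\eta^{-\omega}$. □

The outer method needs a residual that is small relative to the step. From now on $\kappa=10^{-6}$.

**Lemma 5.** *Given $\mu\in(0,4]$ and $b\ne0$, one can compute at cost $O(\mu^{-\omega})$ either a $\mu$-negative vector, or $s\ne0$ and $\nu>0$ such that*

$$\|(H+\mu I)s-b\|\le\kappa\mu\|s\|,\qquad|s^T(H+\mu I)s-\nu^2|\le\kappa\mu\|s\|^2,\qquad\mu\|s\|^2\le2\nu^2.\tag{4.11}$$

*Proof.* We establish the first inequality for the shifts $\eta=2^j\mu$ in decreasing order. For the smallest such shift with $\eta\ge1/\kappa$, it holds with $s=b/\eta$.

Suppose that it holds for the shift $2\eta$ and a vector $s'\ne0$. Then $\|(H+\eta I)s'-b\|\le2\eta\|s'\|$. Refine from $s'$ with $\kappa'=\kappa$ and the least $m$ such that $(2/3)^m\le\kappa/4$. This costs $O(\eta^{-\omega})$. By (4.8), the resulting $s$ has residual at most $\kappa\eta\max\{\|s\|,\|s'\|/2\}$.

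If $\|s\|\ge\|s'\|/2$, the inequality holds for the shift $\eta$. Otherwise $v=s'-s$ satisfies $\|v\|>\|s'\|/2$ and

$$\|(H+2\eta I)v\|\le\big(2\kappa+\tfrac\kappa2+\tfrac12\big)\eta\|s'\|\le(1+5\kappa)\eta\|v\|,$$

so $v$ is $\eta$-negative. The costs form a geometric series with sum $O(\mu^{-\omega})$.

Finally, estimate $s^T(H+\mu I)s$ using a product with precision $\kappa\mu$. If the estimate is less than $\mu\|s\|^2/2$, then $s$ is $\mu$-negative. Otherwise take it as $\nu^2$. □

### 4.2 The outer iteration

For convex functions, the third derivative is controlled by the second and the fourth [17]. Following the principle of [7], we proceed as if such a bound held and turn any failure into a decrease of $f$. Within one outer iteration the regularization grows geometrically, as in [1].

Let $a=1/30$ and $\beta=c_p\sqrt\kappa/5$. For a tolerance $\epsilon\in(0,\beta]$, set

$$\lambda=(\epsilon/\beta)^{2/3},\qquad\vartheta=\beta\lambda,\qquad r=5\beta\sqrt\lambda,\qquad\tau=\kappa\epsilon .\tag{4.12}$$

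Then $\lambda\le1$, $\epsilon=\vartheta\sqrt\lambda$ and $\tau\le r\le1$.

**Algorithm 4.1: Accelerated variant**

Set $x=x_0$ and start the tracker with $r$ and $\tau$.

Each outer iteration obtains an estimate $b_0$ of $g(x)$ from the tracker and sets $d_0=0$. It then runs steps 1–4 for $k=0,1,\dots$, with $\mu_k=4^k\lambda$. Candidates have weight $w=1$ unless stated otherwise.

1. If $b_k=0$, stop and return $x+d_k$. Otherwise apply Lemma 5 to $H(x)$, $\mu_k$ and $-b_k$. If it gives a negative vector $v$, take the candidates $\pm\beta\sqrt\lambda\,v/\|v\|$ and go to step 5. If it gives $s_k$ and $\nu_k$, put $u_k=\vartheta s_k/\nu_k$.
2. If $k=0$ and $\nu_0>a\vartheta$, take the candidates $au_0$, $\pm u_0$ and $\pm3u_0$, and go to step 5.
3. If $k\ge1$ and $\nu_k>\nu_{k-1}/4$, take for each $i<k$ the eight candidates $\pm u_i\pm u_{k-1}\pm u_k$, with weight $w=2^i$, and go to step 5.
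4. If $\mu_k\ge1$, stop and return $x+d_k$. Otherwise put $d_{k+1}=d_k+s_k$. Compute the increment $D_k$ from $x+d_k$ to $x+d_{k+1}$ with precision $\kappa\mu_k$. Set $b_{k+1}=b_k+D_k+\mu_ks_k$ and continue with the next $k$.
5. For each candidate $s$, compute the polynomial $Q$ of Lemma 1 at $x$, in the direction $s/\|s\|$ and with precision $\kappa w\lambda$. Give $s$ the score
$$b_0^Ts+\int_0^1Q(t\|s\|)^Ts\,dt+18\kappa w\vartheta^2,$$
omitting the integral if $s=0$. Replace $x$ by $x+s$ for a candidate of least score, and begin a new outer iteration.

**Lemma 6.** *Apart from the call to the tracker, an outer iteration of Algorithm 4.1 costs $O(\lambda^{-\omega})$. It either returns an $\epsilon$-stationary point, or moves $x$ by at most $r$ and decreases $f$ by at least $\vartheta^2/3000$.*

*Proof.* Write $H=H(x)$ and $\mathcal T=D^3f(x)$. From (4.11) and $\mu_i\ge\lambda$,

$$b_i^Ts_i\le-(1-4\kappa)\nu_i^2,\qquad u_i^THu_i\le\vartheta^2,\qquad\|u_i\|\le\sqrt2\,\beta\sqrt\lambda .\tag{4.13}$$

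The indices $i$ that reach step 4 also satisfy

$$\nu_i\le4^{-i}a\vartheta,\qquad\mu_i\|s_i\|\le\sqrt2\,2^{-i}a\epsilon,\qquad\sum_i\|s_i\|\le\beta\sqrt\lambda .\tag{4.14}$$

All candidates, and all steps used in step 4, thus have length at most $r=c_p\sqrt{\kappa\lambda}$. The precisions in steps 4 and 5 lie in $[\kappa\lambda,1]$. Since $p\ge3$, Lemma 1 applies in both steps. Lemma 2 also applies, so $\|b_0-g(x)\|\le\tau$. The cost is of order

$$\sum_k(4^k\lambda)^{-\omega}+\sum_i(2^i\lambda)^{-\omega}=O(\lambda^{-\omega}).$$

**Termination.** Suppose that $x+d_k$ is returned. Then either $b_k=0$, or $\mu_k\ge1$ and $\|b_k\|\le3\mu_k\|s_k\|$ by (4.11). Summing the recursion for $b_k$ and using (4.14),

$$\|g(x+d_k)\|\le\tau+\|b_k\|+(1+\kappa)\sum_{i<k}\mu_i\|s_i\|\le(\kappa+6\sqrt2\,a)\epsilon<\epsilon .$$

**Choice of the candidate.** The first two terms of a score approximate $f(x+s)-f(x)$ with error at most $\tau r+\frac12\kappa w\lambda r^2\le18\kappa w\vartheta^2$. A score is therefore an upper bound on the true change, and exceeds it by at most $36\kappa w\vartheta^2$. Since $1/2700-36\kappa\ge1/3000$, it suffices to find one candidate with

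$$f(x+s)-f(x)\le-w\vartheta^2/2700 .\tag{4.15}$$

We use Taylor's inequality

$$f(x+s)-f(x)\le g(x)^Ts+\tfrac12s^THs+\tfrac16\mathcal T[s,s,s]+\tfrac1{24}\|s\|^4 .\tag{4.16}$$

Average it over the four points $s=\pm u_i\pm u_j\pm u_l$ whose three signs have a prescribed product. The linear term and the mixed quadratic terms cancel. The cubic term becomes $\pm\mathcal T[u_i,u_j,u_l]$, with the sign of our choice. By (4.13) and $r^4/24\le\vartheta^2/2$, some choice of signs satisfies

$$f(x\pm u_i\pm u_j\pm u_l)-f(x)\le2\vartheta^2-|\mathcal T[u_i,u_j,u_l]| .\tag{4.17}$$

**Exit from step 1.** Average (4.16) over the two candidates. The mean change is at most $-\vartheta^2/8+\beta^2\vartheta^2/24$, which implies (4.15).

**Exit from step 2.** If $|\mathcal T[u_0,u_0,u_0]|\ge3\vartheta^2$, then (4.17) gives (4.15). Otherwise take $s=au_0$. By (4.13) and $\nu_0>a\vartheta$,

$$g(x)^Ts\le b_0^Ts+\tau\|s\|\le-(1-4\kappa)a^2\vartheta^2+2\kappa a\vartheta^2 .$$

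The other terms of (4.16) sum to at most $\frac12(a^2+a^3+a^4)\vartheta^2$. The change in $f$ is thus at most $-a^2\vartheta^2/3=-\vartheta^2/2700$.

**Exit from step 3.** If $|\mathcal T[u_i,u_{k-1},u_k]|\ge3\cdot2^i\vartheta^2$ for some $i<k$, then (4.17) gives (4.15). Suppose that there is no such $i$. By (4.14),

$$|\mathcal T[s_i,s_{k-1},s_k]|\le3a\,2^{-i}\nu_{k-1}\nu_k\qquad\text{for all }i<k.$$

Put $\bar d=d_{k-1}+s_{k-1}/2$. Integrate the bound $\|H(x+d)-H-\mathcal T[d,\cdot,\cdot]\|\le\|d\|^2/2$ along the segment from $d_{k-1}$ to $d_k$. With (4.14), this gives

$$\|g(x+d_k)-g(x+d_{k-1})-Hs_{k-1}-\mathcal T[\bar d,s_{k-1},\cdot]\|\le\tfrac12\beta^2\lambda\|s_{k-1}\|\le\kappa\mu_{k-1}\|s_{k-1}\| .$$

Adding the errors of the linear solve and of $D_{k-1}$, we obtain

$$\|b_k-\mathcal T[\bar d,s_{k-1},\cdot]\|\le3\kappa\mu_{k-1}\|s_{k-1}\| .$$

By (4.11), $\mu_{k-1}\|s_{k-1}\|\|s_k\|\le\nu_{k-1}\nu_k$. Hence

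$$(1-4\kappa)\nu_k^2\le-b_k^Ts_k\le(6a+3\kappa)\nu_{k-1}\nu_k .$$

This implies $\nu_k<\nu_{k-1}/4$, contrary to the test in step 3. □

## 5 Complexity

### 5.1 Upper bounds

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $\epsilon\in(0,1]$.*

1. *If $p\ge1$ and $\gamma>1-1/p$, Algorithm 2.1 identifies an $\epsilon$-stationary point at total cost $O\big((1+\Delta)\,\epsilon^{-1-1/p-\gamma}\big)$.*
2. *If $p\ge3$ and $1/2<\omega<1$, Algorithm 4.1 with tolerance $\min\{\epsilon,\beta\}$ returns an $\epsilon$-stationary point at total cost $O\big((1+\Delta)\,\epsilon^{-4/3-2\omega/3}\big)$.*

*Proof.* In Algorithm 2.1, the stage with tolerance $t=2^{-j}$ takes $m=O(\Delta t^{-2})$ steps. Its Jacobians cost $m$. By Lemma 2, its gradients cost $O(t^{-\gamma}(1+mt^{1-1/p}))$. Since $\gamma>1-1/p$, both costs are $O((1+\Delta)t^{-1-1/p-\gamma})$. Summing over the stages with $t>\epsilon/2$ proves the first claim.

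By Lemma 6, Algorithm 4.1 moves $m\le3000\Delta/\vartheta^2=O(\Delta\lambda^{-2})$ times. Its outer iterations cost $O((m+1)\lambda^{-\omega})$. Since $r/\tau=5/(\kappa\lambda)$, the tracker costs $O(\epsilon^{-\gamma}+m\lambda^{-\omega})$. The second claim follows from $\lambda=\Theta(\epsilon^{2/3})$ and $\gamma<1$. □

### 5.2 Lower bounds

We adapt the chain function of Carmon, Duchi, Hinder and Sidford [9] and embed it along random directions, as in [8]. As in [2], the evaluation error hides the next link of the chain. We make the coupling between links saturate as early as smoothness permits, so that a long step cannot reveal a link cheaply.

Fix a smooth nondecreasing function $\chi$ with $\chi(t)=t$ on $[-2,2]$, $|\chi|\le3$, and $\chi'=0$ outside $[-3,3]$. Write $\chi_\Lambda(t)=\Lambda\chi(t/\Lambda)$. For $\Lambda,\Gamma\ge1$ and $u\in\mathbb R^T$, set $u_0=1$, $u_{T+1}=u_T$ and

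$$\Phi(u)=\sum_{i=1}^T\Big[\tfrac12\big(\chi_\Lambda(u_i)-\chi_\Lambda(u_{i-1})\big)^2+U(u_i)\Big],\qquad U(t)=\int_1^t\chi_\Gamma(y)^2\big(\chi_\Gamma(y)-1\big)\,dy .$$

Then $\Phi\ge0$, $\Phi(0)=\frac12+\frac T{12}\le T$, and $\nabla\Phi$ is bounded. Its components are

$$\partial_i\Phi(u)=\chi_\Lambda'(u_i)\big(2\chi_\Lambda(u_i)-\chi_\Lambda(u_{i-1})-\chi_\Lambda(u_{i+1})\big)+U'(u_i).\tag{5.18}$$

**Lemma 7.** *The function $\Phi$ has the following properties.*

1. *For $2\le j\le p+1$, $\|D^j\Phi\|\le C(\Lambda^{2-j}+\Gamma^{4-j})$, with $C$ depending only on $p$.*
2. *If $u_i=0$ for all $i>k$, where $0\le k<T$, then $|\partial_{k+1}\Phi(u)|\le3\Lambda$ and $\partial_i\Phi(u)=0$ for $i>k+1$.*
3. *If $0\le t\le10^{-4}$ and $\|\nabla\Phi(u)+tu\|_\infty\le10^{-4}$, then $u_i>1/2$ for all $i$.*

*Proof.* The partial derivatives of order $j$ of each summand are $O(\Lambda^{2-j}+\Gamma^{4-j})$. Each summand involves at most two adjacent coordinates, and $\sum_i|v_i|^j\le\|v\|^j$ for $j\ge2$. This proves the first property. The second follows from (5.18).

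For the third, suppose that the smallest coordinate is below $-1$. There the first term of (5.18) is nonpositive and $U'\le-2$, which contradicts the hypothesis. In the same way, the largest coordinate is at most $2$. All coordinates thus lie in $[-1,2]$, where both saturations are the identity. The differences $q_i=u_i-u_{i-1}$ then satisfy

$$q_{i+1}\le q_i+u_i^2(u_i-1)+3\cdot10^{-4}.$$

Suppose that $k$ is the first index with $u_k\le1/2$, so that $q_k<0$. If $u_k\le1/4$, then $q_k<-1/4$. If not, then $u_k^2(u_k-1)\le-3/64$. In both cases, induction gives

$$q_{k+j}\le-\tfrac3{64}+3j\cdot10^{-4}\le-\tfrac1{32}\qquad\text{for }1\le j\le\min\{49,\,T+1-k\}.$$

Since $q_{T+1}=0$, we must have $k+49\le T$. But then $u_{k+49}\le\frac12-\frac{49}{32}<-1$, a contradiction. □

**Theorem 3.** *Let $\gamma>0$. Let either $p\ge1$ and $E=1+1/p+\gamma$, or $p\ge3$ and $E=4/3+2\omega/3$. There is $c>0$ such that, for every small enough $\epsilon$, the following holds in some dimension $n=N$.*

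*For every algorithm, possibly randomized, that spends at most $c\,\epsilon^{-E}$, there is a problem on which its output is $\epsilon$-stationary with probability at most $1/2$. This problem has $x_0=0$ and $f(0)\le1$. It satisfies (1.2), Assumption 1 with $\kappa_J=3$, and Assumption 2. Its approximations are fixed functions of $(x,\delta)$.*

*Proof.* **Scaling.** For $r\in(0,1)$, choose in the two cases respectively

$$\eta=r^{p-1},\quad\Lambda=\Gamma=1,\qquad\text{or}\qquad\eta=r^2,\quad\Lambda=\eta^{1/(p-1)}/r,\quad\Gamma=1/r .$$

In both cases $\Lambda,\Gamma\ge1$, and $\eta r^{2-j}(\Lambda^{2-j}+\Gamma^{4-j})\le2$ for $2\le j\le p+1$. By Lemma 7 there is $c_0\in(0,1]$, depending only on $p$, such that

$$\varphi(z)=c_0\eta r^2\,\Phi(z/r)$$

satisfies $\|D^j\varphi\|\le1/2$ for these $j$. Determine $r$ from $\epsilon=10^{-4}c_0\eta r$, and put

$$T=\Big\lfloor\frac1{2\eta r^2}\Big\rfloor,\qquad\delta_*=6c_0\eta r\Lambda,\qquad W=(T-1)\,\delta_*^{-\gamma}.$$

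Then $\varphi(0)\le1/2$. In the first case, $T=\Theta(\epsilon^{-1-1/p})$ and $\delta_*=\Theta(\epsilon)$. In the second, $T=\Theta(\epsilon^{-4/3})$ and $\delta_*=\Theta(\epsilon^{2p/(3p-3)})$. So $W=\Theta(\epsilon^{-E})$, and it suffices to treat algorithms with budget $W$.

Call an evaluation *fine* if $\delta<\delta_*$. Such an algorithm makes at most $W$ evaluations, and fewer than $T$ of them are fine. All of them have $\delta\ge\delta_{\min}=W^{-1/\gamma}$.

**The objective.** Split $\mathbb R^n$ into $T$ blocks of dimension $m$. Let $v_1,\dots,v_T$ be independent, with $v_i$ uniform on the unit sphere of block $i$. Let $V$ be the matrix with rows $v_i^T$.

Fix a smooth $\psi_1$ with values in $[0,1]$, equal to $1$ on $[0,2]$ and to $0$ on $[3,\infty)$. Fix a smooth convex $\psi_2$, equal to $0$ on $[0,1]$, with $\psi_2'=1$ on $[2,\infty)$. Define

$$f(x)=\tfrac12+\psi_1(\|x\|/S)\,\varphi(Vx)+MS\,\psi_2(\|x\|/S),\qquad F=(\sqrt{2f},0,\dots,0)^T.\tag{5.19}$$

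The constants $M$ and $S$ are chosen as follows, independently of $m$.

Since $\nabla\varphi$ is bounded, $\varphi$ grows at most linearly. We can therefore fix $M$ so that the gradient of the middle term has norm at most $M-1$ for all $S\ge1$. Then $\|g(x)\|\ge1$ whenever $\|x\|\ge2S$.

By the product rule, $\|D^jf\|\le\frac12+C'/S$ for $2\le j\le p+1$, with $C'$ independent of $S$ and $m$. Take $S\ge\max\{1,\,2C',\,10^4M/(c_0\eta)\}$. Then Assumption 2 holds, and $f(0)\le1$.

For $\|x\|\le2S$ and $u=Vx/r$, we have $Vg(x)=c_0\eta r\,(\nabla\Phi(u)+tu)$ with $0\le t\le10^{-4}$. By Lemma 7, every $\epsilon$-stationary point therefore satisfies

$$\|x\|<2S,\qquad v_T^Tx>r/2 .\tag{5.20}$$

**The approximations.** Let $\xi\in(0,r/2)$. For $\delta<\delta_{\min}$, answer exactly. Otherwise let $k$ be the largest index with $|v_k^Tx|>\xi$, or $0$ if there is none. Let $z$ be $Vx$ with the coordinates after the $k$th set to zero.

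Define $f_\delta(x)$ and $g_\delta(x)$ by substituting $\varphi(z)$ and $\nabla\varphi(z)$ for $\varphi(Vx)$ and $\nabla\varphi(Vx)$ in the formulas for $f(x)$ and $g(x)$. If the evaluation is not fine and $k<T$, also set component $k+1$ of $\nabla\varphi(z)$ to zero.

Since $\|Vx-z\|\le\sqrt T\,\xi$, we can fix $\xi$, independently of $m$, so that the substitution causes errors of at most $\delta_{\min}/2$. By Lemma 7, the deleted component has size at most $\delta_*/2$. Hence (1.2) holds.

Let $F_\delta$ have first entry $\sqrt{2f_\delta}$, and let $J_\delta$ have first row $g_\delta^T/\sqrt{2f_\delta}$, with zeros elsewhere. We have $f,f_\delta\ge\frac12$, and $\|g\|^2\le2f-1$ because $g$ is 1-Lipschitz. Therefore

$$\|J_\delta\|\le\frac{\sqrt{2f_\delta+1}+1}{\sqrt{2f_\delta}}<3 .$$

**Progress of the algorithm.** Regard the output as one last query point. Consider a modified run, with the same budget, in which $k$ is sought only among the indices not exceeding the number $l$ of earlier fine evaluations. By Lemma 7, an answer in this run involves only $v_1,\dots,v_l$, together with $v_{l+1}$ if the evaluation is fine.

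Fix a query number and an index $j$. The event $l<j$, and the query point $x$ on this event, are determined by $v_1,\dots,v_{j-1}$ and the algorithm's random choices. By Chebyshev's inequality,

$$\Pr\big(l<j,\ \|x\|\le3S,\ |v_j^Tx|>\xi\big)\le\frac{9S^2}{m\xi^2}.$$

There are at most $(W+1)T$ such events. For $m$ large, with probability at least $1/2$ none of them occurs.

Answers at points with $\|x\|>3S$ do not depend on $V$. So when none of the events occurs, the modified run coincides with the true run. Since $l<T$ throughout, the output then violates (5.20). Averaging over $V$ gives one problem with the stated property. □

For the smallest values of $\gamma$ we use the following theorem of Zhou [21]. Let $p\ge3$. For small $\epsilon$ and large enough dimension, every deterministic method using exact values and gradients needs $\Omega(\epsilon^{-5/3})$ evaluations to find an $\epsilon$-stationary point of some function $\phi$ that satisfies Assumption 2 and $\phi(0)-\inf\phi\le1/2$.

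**Corollary 1.** *Let $p\ge3$ and $\gamma>0$. Consider the problems of all dimensions that satisfy (1.2), Assumption 1 with $\kappa_J=3$, Assumption 2 and $f(x_0)\le1$. Let $E=E(p,\gamma)$ be given by (1.3).*

*The least worst-case cost at which a deterministic algorithm finds an $\epsilon$-stationary point is $\Omega(\epsilon^{-E})$. It is $O(\epsilon^{-E})$ if $\omega>1/2$ and $\omega\ne1$. In all cases it is $O(\epsilon^{-E-\zeta})$ for every $\zeta>0$, with a constant that also depends on $\zeta$.*

*Proof.* Theorem 3 gives the lower bound for the last two terms of (1.3). For the first term, take $\phi$ as above. Put $f=\phi-\phi(0)+1\ge\frac12$ and $F=(\sqrt{2f},0,\dots,0)^T$, and answer every evaluation exactly. Then $\|J\|\le1$. Each answer can be computed from values and gradients of $\phi$, and costs at least $1$. So [21] gives the bound $\Omega(\epsilon^{-5/3})$.

The last two terms of (1.3) equal $2+\frac23(\omega-1)$ and $2+(1-\frac1p)(\omega-1)$. The maximum is therefore the first term for $\omega\le1/2$, the second for $1/2\le\omega\le1$, and the third for $\omega\ge1$. Theorem 2 gives the upper bound when $\omega>1/2$ and $\omega\ne1$.

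Since $\delta\le1$, the cost of a run does not decrease when $\gamma$ increases. For $\omega\le1/2$, apply Theorem 2 with a value of $\omega$ slightly above $1/2$. For $\omega=1$, apply it with a value slightly above $1$. The continuity of $E$ in $\gamma$ completes the proof. □

## 6 Conclusions

We have shown that the global convergence of a Levenberg-Marquardt method with dynamic accuracy can be kept while most evaluations are made at coarse accuracy. With bounded approximate Jacobians and Lipschitz derivatives up to order $p\ge3$, the dimension-free cost exponent of deterministic algorithms is given by (1.3). For $\gamma>\frac12(1-1/p)$, randomization cannot lower it.

The methods need bounds on the problem constants, and they evaluate gradients at auxiliary points as well as at the iterates. The analysis counts only the cost of evaluations, and we have not tested the methods numerically. We do not know whether the factor $\epsilon^{-\zeta}$ in Corollary 1 can be removed.

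## References

[1] Allen-Zhu, Z.: How to make the gradients small stochastically: even faster convex and nonconvex SGD. NeurIPS (2018)

[2] Arjevani, Y., Carmon, Y., Duchi, J.C., Foster, D.J., Srebro, N., Woodworth, B.: Lower bounds for non-convex stochastic optimization. Mathematical Programming **199** (2023)

[3] Axelsson, O., Vassilevski, P.S.: Algebraic multilevel preconditioning methods I. Numerische Mathematik **56** (1989)

[4] Bellavia, S., Gratton, S., Riccietti, E.: A Levenberg-Marquardt method for large nonlinear least-squares problems with dynamic accuracy in functions and gradients. Numerische Mathematik **140** (2018)

[5] Bellavia, S., Gurioli, G., Morini, B., Toint, Ph.L.: Adaptive regularization algorithms with inexact evaluations for nonconvex optimization. SIAM Journal on Optimization **29** (2019)

[6] Bergou, E., Diouane, Y., Kungurtsev, V., Royer, C.W.: A stochastic Levenberg-Marquardt method using random models with complexity results. arXiv:1807.02176 (2018)

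[7] Carmon, Y., Duchi, J.C., Hinder, O., Sidford, A.: "Convex until proven guilty": dimension-free acceleration of gradient descent on non-convex functions. ICML (2017)

[8] Carmon, Y., Duchi, J.C., Hinder, O., Sidford, A.: Lower bounds for finding stationary points I. arXiv:1710.11606 (2017)

[9] Carmon, Y., Duchi, J.C., Hinder, O., Sidford, A.: Lower bounds for finding stationary points II: first-order methods. arXiv:1711.00841 (2017)

[10] Carson, E., Higham, N.J.: Accelerating the solution of linear systems by iterative refinement in three precisions. SIAM Journal on Scientific Computing **40** (2018)

[11] Conn, A.R., Gould, N.I.M., Toint, Ph.L.: Trust-Region Methods. SIAM (2000)

[12] Dwork, C., Naor, M., Pitassi, T., Rothblum, G.N.: Differential privacy under continual observation. STOC (2010)

[13] Gratton, S., Toint, Ph.L.: A note on solving nonlinear optimization problems in variable precision. arXiv:1812.03467 (2018)

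[14] Güler, O.: New proximal point algorithms for convex minimization. SIAM Journal on Optimization **2** (1992)

[15] He, C.: A stochastic first-order method with multi-extrapolated momentum for highly smooth unconstrained optimization. arXiv:2412.14488 (2024)

[16] Li, H., Lin, Z.: Restarted nonconvex accelerated gradient descent: no more polylogarithmic factor in the $O(\epsilon^{-7/4})$ complexity. Journal of Machine Learning Research **24** (2023)

[17] Nesterov, Y.: Implementable tensor methods in unconstrained convex optimization. Mathematical Programming **186** (2021)

[18] Paing, A., Jacot, A.: Convex optimization is free when accuracy is expensive. arXiv:2609.35418 (2026)

[19] Royer, C.W., O'Neill, M., Wright, S.J.: A Newton-CG algorithm with complexity guarantees for smooth unconstrained optimization. Mathematical Programming **180** (2020)

[20] Weissmann, S., Wilson, A., Zech, J.: Multilevel optimization for inverse problems. arXiv:2204.13732 (2022)

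[21] Zhou, D.: Sharp first-order lower bounds for higher-order smooth nonconvex optimization. arXiv:2606.05438 (2026)

[22] Zhou, D., Xu, P., Gu, Q.: Stochastic nested variance reduction for nonconvex optimization. Journal of Machine Learning Research **21** (2020)

[23] Zhou, H., Sugiyama, M., Suzuki, T.: Finding stationary points under higher-order smoothness: trapping algorithms and first-order lower bounds. arXiv:2610.02791 (2026)
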